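# Logit Bias or Label Shift? Nondegenerate Calibrated Classifiers Confuse at Most One Pair of Positive Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

An unlabeled query batch can differ from calibration data because the class proportions changed, or because a change of appearance added the same bias to every logit vector. The two causes call for opposite corrections. We study batches affected by both. Assume that the source logits are calibrated up to a bias and are nondegenerate (a density suffices), and that every class has positive probability. We prove that the query distribution then determines both the bias and the class proportions, except for at most one pair of priors per classifier. This holds for any number of classes.

With $n$ examples per class and $n$ queries, the shift is recovered with error $O(n^{-1/2})$ when the query prior stays away from two points. For every prior, one of two candidates has error $O(n^{-1/4})$. The constants are polynomial in the inverses of a known lower bound on the class probabilities and of a nondegeneracy eigenvalue. The resulting prediction sets cover with high probability. Their size approaches that of an oracle knowing the shift away from the two points, and is asymptotically at most twice the largest oracle size everywhere. The exceptional pair, the exponent $1/4$ and the factor two are unavoidable. If the bias is bounded and the logits have a bounded exponential moment, linear programming finds two such candidates in time polynomial in the number of classes.

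## 1 Introduction

A prediction set should contain the true label with a prescribed probability while listing few labels (Vovk et al., 2005). For zero-shot vision–language models, an unlabeled query batch can be used to adjust the scores before the sets are formed.

Suppose one class is predicted unusually often in the batch. If the logits have become biased toward it, its logit should be lowered. This is what marginal matching does in Conf-OT (Silva-Rodríguez et al., 2025). If the class has become more frequent, its logit should be raised. This is prior correction (Saerens et al., 2002).

Anonymous (2026) make this conflict precise. In a class-symmetric model they show that the two adjustments are anti-parallel to first order, and that marginal matching loses coverage under label shift. They adopt prior correction, which in turn lowers coverage on ImageNet-A and ImageNet-R, where a change of appearance is read as a change of prior. Their work leaves open whether a batch can reveal which correction it needs.

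We answer this question when the change of appearance is an unknown logit bias. Such a bias arises whenever the embeddings entering a linear head are translated, and it is the distortion that marginal matching can undo. The bias and the new prior each have $K-1$ free parameters for $K$ classes. The mean prediction used by both corrections supplies only $K-1$ equations. For arbitrary scores even the whole query law is insufficient, since $K$ different positive priors can explain it (Sec. 5).

Calibration removes almost all of this ambiguity. If a bias imitates a prior change, then translating the logit distribution multiplies it by a ratio of two linear forms in the class probabilities. Translations commute, so two such imitations force a polynomial identity. Comparing its linear factors shows that the two imitations are the same one.

The paper makes three contributions, for logits that are calibrated up to a bias and nondegenerate.

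- We prove that bias and prior are jointly identifiable apart from at most one pair of positive priors. For priors bounded away from zero, we give stability bounds that need no smoothness, tail or separation condition and no bound on the bias (Theorems 1 and 2).
- For such priors, we construct prediction sets that remain valid under both shifts and approach the oracle size away from two priors. Under additional bounds on the bias and an exponential moment, we recover the shift up to two candidates in polynomial time (Theorems 3 and 4).
- We show that the exceptional pair can occur, that it can double the necessary set size, and that the uniform rate $n^{-1/4}$ is optimal (Theorem 5).

## 2 Related Work

**Prediction sets under label shift.** Weighted calibration is valid when the prior ratio is known (Podkopaev & Ramdas, 2021). Si et al. (2024) and Li et al. (2026) protect coverage over a confidence region for this ratio, and we borrow that device. These methods keep the class-conditional laws fixed. Choi (2026) allows exponential tilts of the joint law and exhibits tilts that unlabeled inputs cannot distinguish.

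**Joint changes of prior and appearance.** Zhang et al. (2013) introduced location–scale changes of the class-conditional laws together with a prior change. Their transformations may depend on the class and so are more general than ours. Their identifiability result, like that of Gong et al. (2016), assumes linear independence of transformed class-conditional laws. Other guarantees use cluster structure (Tachet des Combes et al., 2020), recoverable target mixture components (Rakotomamonjy et al., 2022), or several sources in a linear causal model (Chen & Bühlmann, 2021). Jhawar & Wang (2026) give a two-class Gaussian example in which the batch mean cannot separate a translation from a prior change. We use one source, impose conditions only on the untransformed source, and bound the full set of failures.

**Calibration and identifiability.** Under pure label shift, an invertible confusion matrix identifies the prior (Lipton et al., 2018). For calibrated probabilities, this amounts to invertibility of their second-moment matrix (Garg et al., 2020). Our nondegeneracy condition is its degree-four analogue. Calibration up to a bias is the model behind bias-corrected temperature scaling (Alexandari et al., 2020).

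**Proof techniques.** Compatibility of commuting shifts is classical for hypergeometric terms (Abramov & Petkovšek, 2002). We need an approximate version for probability measures. Our confidence set is a minimum-distance construction (Devroye & Lugosi, 2001), and quarter-power lower bounds are familiar from singular mixtures (Chen, 1995). The linear program is a Sherali–Adams relaxation (Sherali & Adams, 1990). Its analysis follows the practice of turning an identifiability proof into a list-decoding algorithm (Karmalkar et al., 2019).

## 3 Label Shift with Logit Bias

We first determine when two shifts give the same query law, and then when they give nearby laws.

### 3.1 Joint shifts and assumptions

Logits $z\in\mathbb R^K$, with $K\ge2$, are taken modulo constant vectors. Write $p(z)=\mathrm{softmax}(z)$, $\mathrm{osc}(z)=\max_y z_y-\min_y z_y$ and $|z|_\circ=\min\{1,\mathrm{osc}(z)\}$. We write $\mu[f]$ for an integral and $T_v\mu$ for the image of $\mu$ under $z\mapsto z+v$.

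Let $P_y$ be the source law of the logits in class $y$. Put $P_\pi=\sum_y\pi_yP_y$, and let $P$ be the mixture with uniform weights. A *shift* $\theta=(\pi,v)$ consists of a prior and a bias. A query has label $Y\sim\pi$ and logits $Z+v$ with $Z\sim P_Y$. Its observable law is

$$Q_\theta=T_vP_\pi .$$

We use the following assumptions.

- **(H1) Calibration up to a bias.** For some $b_0$, which may be unknown, $p(z+b_0)$ is the posterior given $z$ under the uniform prior. Using another positive reference prior only changes $b_0$.
- **(H2) Nondegeneracy.** Under $P$, the Gram matrix of the degree-four monomials in $p(z+b_0)$ has smallest eigenvalue $\sigma>0$.
- **(H3) No absent class.** Shifts lie in $\Theta_\kappa=\{(\pi,v):\min_y\pi_y\ge\kappa\}$ for some $\kappa\in(0,1/K]$.

Assumption (H1) is also the premise of the reverse-adaptation theorem of Anonymous (2026). Assumption (H2) says that no nonzero quartic form vanishes almost surely on the predicted probabilities, so it holds whenever $P$ has a density. It also holds for a linear head in any embedding dimension if the embeddings have a density and the multisets of four class vectors have distinct sums. In that case a nonzero quartic form gives a nonzero exponential sum, whose zero set is null.

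### 3.2 Exact identification

**Theorem 1 (At most one ambiguous pair).** *Assume (H1) and (H2), and consider shifts with positive priors. Either $\theta\mapsto Q_\theta$ is injective, or there are priors $\pi^+\ne\pi^-$ and a bias $v^*\neq 0$ such that its only coincidences are*

$$Q_{(\pi^+,\,v)}=Q_{(\pi^-,\,v+v^*)}\qquad\text{for all }v. \tag{1}$$

*Suppose also that $P$ has a density and finite moments of all orders. If the query logits are $AZ+v$ for an unknown symmetric positive definite map $A$ on $\mathbf 1^\perp$, then the query law determines $A$, and only the same pair of priors can be ambiguous.*

The pair belongs to the classifier. Every other positive prior is identified, whatever bias accompanies it. The second statement covers an unknown change of temperature.

### 3.3 Stability

A *halfspace* is a set $\{z:\langle g,p(z)\rangle\ge0\}$ or $\{z:\langle g,p(z)\rangle>0\}$. Translates of halfspaces are halfspaces. Let $\mathcal A$ be the class of intersections of eight halfspaces, and define

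$$d(Q,Q')=\sup_{U\in\mathcal A}|Q(U)-Q'(U)|,\qquad D(\theta,\theta')=\|\pi-\pi'\|_1+|v-v'|_\circ .$$

The discrepancy $d$ is translation invariant and can be estimated at the parametric rate. In Theorems 2 and 3, $C=(\kappa\sigma)^{-c}$ for an absolute constant $c$. Since $K\le1/\kappa$, this absorbs powers of $K$.

**Theorem 2 (Stability).** *Assume (H1)–(H3).*

*(a) For every $r>0$ there are two priors $\pi_r^+,\pi_r^-$ with the following property. If $\theta,\theta'\in\Theta_\kappa$ and the prior of $\theta$ is at $\ell_1$ distance at least $r$ from both, then*

$$D(\theta,\theta')\le C\,r^{-2}\,d(Q_\theta,Q_{\theta'}). \tag{2}$$

*(b) If $\theta_0,\theta_1,\theta_2\in\Theta_\kappa$ satisfy $d(Q_{\theta_i},Q_{\theta_j})\le\eta$ for all $i,j$, then*

$$\min_{i<j}D(\theta_i,\theta_j)\cdot\max_{i<j}D(\theta_i,\theta_j)\le C\eta. \tag{3}$$

Part (a) gives a Lipschitz inverse outside two small balls of priors. Part (b) also applies inside them: among any three shifts that fit the data to accuracy $\eta$, two agree to within $\sqrt{C\eta}$.

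## 4 Method

Theorem 2 suggests retaining every shift that fits the batch and protecting coverage against all of them. Algorithm 1 does so.

### 4.1 Plausible shifts

We observe $N_y$ independent logit vectors from each $P_y$ and $M$ independent unlabeled ones from $Q=Q_{\theta_q}$, where $\theta_q=(\pi_q,v_q)$. Fixed class counts allow stratified calibration. Let $n=\min\{M,N_1,\dots,N_K\}$. Hats denote empirical laws, and $\hat Q_\theta=T_v\sum_y\pi_y\hat P_y$.

The class $\mathcal A$ has VC dimension $O(K)$ (Blumer et al., 1989). A class of dimension $V$ has uniform deviation $O(\sqrt{(V+\log(1/\delta))/n})$ with probability $1-\delta$ (Devroye & Lugosi, 2001). Hence, for an absolute constant $c_0$, with probability at least $1-\delta$,

$$d(\hat Q,Q)\le\epsilon\quad\text{and}\quad\max_y d(\hat P_y,P_y)\le\epsilon,\qquad \epsilon=c_0\sqrt{\frac{K+\log(1/\delta)}{n}}. \tag{4}$$

### 4.2 Prediction sets

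A *rule* $\phi$ includes label $y$ with probability $\phi_y(z)$. On a fresh query, its coverage and size are

$$\mathrm{cov}_\theta(\phi)=\sum_y\pi_y\,(T_vP_y)[\phi_y],\qquad \mathrm{size}(\phi)=\sum_yQ[\phi_y].$$

Let $\Phi$ contain the rules whose coordinates are finite mixtures of indicators of unions of two halfspaces. The *oracle size* $S(\pi)$ is the smallest size under $Q_{(\pi,v)}$ of any rule with coverage $1-\alpha$ under $(\pi,v)$. It does not depend on $v$. Put $S_{\max}=\sup_\pi S(\pi)$.

> **Algorithm 1** Prediction sets under label shift and logit bias
>
> **Require:** labeled calibration logits, query logits, levels $\alpha,\delta\in(0,1)$, prior floor $\kappa$
>
> 1. Form $\hat\Theta=\{\theta\in\Theta_\kappa:d(\hat Q_\theta,\hat Q)\le2\epsilon\}$.
> 2. Choose any $\hat\theta_1\in\hat\Theta$. Choose $\hat\theta_2\in\hat\Theta$ whose distance from $\hat\theta_1$ is at least half the supremum of such distances.
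> 3. Consider the rules in $\Phi$ with empirical coverage at least $1-\alpha+\epsilon$ under every $\theta\in\hat\Theta$. Choose one, $\hat\phi$, whose empirical size is within $\epsilon$ of the infimum.
> 4. Return $\hat\theta_1,\hat\theta_2,\hat\phi$. If a step is infeasible, return all labels.

**Theorem 3 (Coverage and size).** *Let $\theta_q\in\Theta_\kappa$. With probability at least $1-\delta$, the following hold.*

*(a) For arbitrary laws $P_y$, and even for $\kappa=0$, $\mathrm{cov}_{\theta_q}(\hat\phi)\ge1-\alpha$.*

*(b) Under (H1)–(H3), if $\pi_q$ is at $\ell_1$ distance at least $r$ from $\pi_r^+$ and $\pi_r^-$, then*

$$D(\hat\theta_1,\theta_q)\le \frac{C\epsilon}{r^2},\qquad \mathrm{size}(\hat\phi)\le S(\pi_q)+\frac{C\epsilon}{\alpha r^2}.$$

*(c) Under (H1)–(H3), for every $\theta_q\in\Theta_\kappa$,*

$$\min_{j=1,2}D(\hat\theta_j,\theta_q)\le C\sqrt\epsilon,\qquad \mathrm{size}(\hat\phi)\le S(\pi_q)+S_{\max}+\frac{C\sqrt\epsilon}{\alpha}.$$

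The algorithm uses none of $b_0$, $\sigma$, $r$ or the exceptional priors. A prior drawn uniformly from the simplex meets the two conditions on $\pi_q$ in (b) with probability at least $1-K^2\kappa-2Kr$, because each coordinate has density at most $K-1$.

### 4.3 Computing two candidates

Algorithm 1 involves a nonconvex search. Under one more assumption, the two candidates can instead be found by linear programming.

- **(H4) Bounded moments.** For a known $H$, $P[e^{10\,\mathrm{osc}(z)}]\le H$ and $e^{\mathrm{osc}(v_q)}\le H$.

**Theorem 4 (Polynomial-time recovery).** *Assume (H1)–(H4), with $\kappa$ known. An algorithm running in time polynomial in $K$, $H$ and the sample sizes returns two candidates. With probability at least $1-\delta$, one of them is within $D$-distance $(H/\kappa\sigma)^{c}(n\delta)^{-1/4}$ of $\theta_q$, for an absolute constant $c$.*

The program matches moments of $e^z$ up to degree five (Appendix A.6).

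## 5 Sharpness

In the *Dirichlet model*, $p(z)\sim\mathrm{Dir}(\beta\mathbf 1)$ under $P$ for a fixed $\beta\ge1$, and $P_y=Kp_yP$. It satisfies (H1), and it satisfies (H2) with $\sigma\ge(K\beta+7)^{-8}$. For $\beta\ge11$, the moment in (H4) is $O_\beta(K^2)$. The constants above can therefore be polynomial in $K$.

**Theorem 5 (Sharpness).** *Fix $K\ge2$ and $\alpha\in(0,1)$.*

*(a) For every $\omega>0$, some model satisfying (H1) and (H2) has two shifts with positive priors and the same query law, such that every rule with coverage $1-\alpha$ under both has size at least $(2-\omega)S_{\max}$.*

*(b) Consider the Dirichlet model with $\kappa=1/(2K)$ and known laws $P_y$. For every $L$ there is $c'=c'(K,\beta,L)>0$ such that any method returning $L$ candidates has, for some $\theta_q\in\Theta_\kappa$, all candidates at distance at least $c'M^{-1/4}$ with probability at least $1/2$. In this model the order $r^{-2}$ in (2) cannot be improved.*

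*(c) Without (H1), there are laws $P_y$ with densities for which $K$ distinct positive priors explain the same query law.*

The data have the same distribution under the two shifts in (a). The bound therefore applies to the expected size of any procedure with marginal coverage. It also applies, with probability $1-2\delta$, to any procedure with the guarantee of Theorem 3(a).

Part (b) holds because, in the Dirichlet model, a small departure from the uniform prior changes the entire query law to first order exactly as a logit bias does.

## 6 Limitations

A bias shared by all images is a restricted model of appearance change. We do not claim that ImageNet-A or ImageNet-R follows it, and we report no experiments. For temperature and other positive definite maps, we prove identification but no rate.

Efficiency requires (H1)–(H3). Positivity cannot simply be dropped: if the classes are Gaussian with a common covariance, all $K$ point-mass priors give translates of one law.

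The polynomial exponents are not optimized. Theorem 4 computes the candidates, and we do not claim that the optimization in Algorithm 1 runs in polynomial time.

## 7 Conclusion

Bias removal and prior correction move the logits in opposite directions, but a predictor need not choose between them in advance. For nondegenerate logits that are calibrated up to a bias, the query law separates the two effects for all positive priors except at most one pair. With class probabilities bounded below, valid prediction sets approach the oracle size away from two priors. Near those priors they can need twice the largest oracle size, and asymptotically they never need more.

## References

S. A. Abramov and M. Petkovšek. On the structure of multivariate hypergeometric terms. *Advances in Applied Mathematics*, 29(3), 2002.

A. Alexandari, A. Kundaje, and A. Shrikumar. Maximum likelihood with bias-corrected calibration is hard-to-beat at label shift adaptation. In *ICML*, 2020.

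Anonymous. Prior-aware transductive conformal prediction for vision–language models under label shift. Submitted to ICLR 2027, 2026.

R. Askey. Ramanujan's extensions of the gamma and beta functions. *American Mathematical Monthly*, 87(5), 1980.

B. Beauzamy, E. Bombieri, P. Enflo, and H. L. Montgomery. Products of polynomials in many variables. *Journal of Number Theory*, 36(2), 1990.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

J. Chen. Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23(1), 1995.

Y. Chen and P. Bühlmann. Domain adaptation under structural causal models. *JMLR*, 22, 2021.

S. Choi. Conformal prediction under exponential-tilt joint shift. arXiv:2609.30886, 2026.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

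S. Garg, Y. Wu, S. Balakrishnan, and Z. C. Lipton. A unified view of label shift estimation. In *NeurIPS*, 2020.

M. Gong, K. Zhang, T. Liu, D. Tao, C. Glymour, and B. Schölkopf. Domain adaptation with conditional transferable components. In *ICML*, 2016.

K. Jhawar and L. Wang. When is test-time adaptation identifiable from unlabeled evidence? arXiv:2609.11235, 2026.

S. Karmalkar, A. Klivans, and P. Kothari. List-decodable linear regression. In *NeurIPS*, 2019.

M. Li, K. Han, and Y. Ma. From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802, 2026.

Z. C. Lipton, Y.-X. Wang, and A. J. Smola. Detecting and correcting for label shift with black box predictors. In *ICML*, 2018.

A. Podkopaev and A. Ramdas. Distribution-free uncertainty quantification for classification under label shift. In *UAI*, 2021.

A. Rakotomamonjy, R. Flamary, G. Gasso, M. El Alaya, M. Berar, and N. Courty. Optimal transport for conditional domain matching and label shift. *Machine Learning*, 2022.

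M. Sadinle, J. Lei, and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 114(525), 2019.

M. Saerens, P. Latinne, and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. *Neural Computation*, 14(1), 2002.

H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3), 1990.

W. Si, S. Park, I. Lee, E. Dobriban, and O. Bastani. PAC prediction sets under label shift. In *ICLR*, 2024.

J. Silva-Rodríguez, I. Ben Ayed, and J. Dolz. Conformal prediction for zero-shot models. In *CVPR*, 2025.

R. Tachet des Combes, H. Zhao, Y.-X. Wang, and G. Gordon. Domain adaptation with conditional distribution matching and generalized label shift. In *NeurIPS*, 2020.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

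K. Zhang, B. Schölkopf, K. Muandet, and Z. Wang. Domain adaptation under target and conditional shift. In *ICML*, 2013.

## A Proofs

### A.1 Conventions and elementary bounds

Translating both source and query logits by $b_0$ changes none of $d$, $D$, $\hat\Theta$ or $\Phi$. Under (H1) we may therefore take $b_0=0$. Then $P_\pi=K\langle\pi,p\rangle P$, and the posterior under $\theta=(\pi,v)$ is $p(z+\log\pi-v)$. In particular,

$$Q_\theta[p(z+\log\pi-v)]=\pi. \tag{5}$$

Priors have entries at least $\kappa$ unless stated otherwise. The symbol $\lesssim$ hides a factor $(\kappa\sigma)^{-O(1)}$, and $\asymp$ means that both directions hold. A *form* is a homogeneous polynomial, and $\|G\|$ is the Euclidean norm of its coefficients.

**(E1) Softmax.** Differentiating along a segment gives $\|p(z)-p(z')\|_1\le2|z-z'|_\circ$. Since the logarithm is $1/\kappa$-Lipschitz on $[\kappa,1]$, we also have $|\log\pi-\log\pi'|_\circ\asymp\|\pi-\pi'\|_1$.

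**(E2) Products.** For a form of degree $m$, let $\|G\|_B^2=\sum_\gamma G_\gamma^2\,\gamma!/m!$. Bombieri's inequality states that $\|GG'\|_B\ge\binom{m+m'}{m}^{-1/2}\|G\|_B\|G'\|_B$ (Beauzamy et al., 1990). Hence $\|GG'\|\asymp\|G\|\|G'\|$ in bounded degree. Multiplying by a power of $\langle\mathbf 1,x\rangle$ and using (H2) gives

$$\|G\|^2\lesssim P[G(p)^2]\qquad\text{if }\deg G\le4.$$

**(E3) Test functions.** We have $p_y(z+u)=\int_0^1\mathbf 1\{p_y(z+u)\ge t\}\,dt$, and these events are halfspaces. A monomial of degree at most eight in $p(z+u)$ is thus a mixture of indicators from $\mathcal A$. It follows that, for every $u$,

$$\begin{aligned}
\big|(Q-Q')[G(p(z+u))]\big|&\lesssim\|G\|\,d(Q,Q') &&\text{if }\deg G\le8,\\
\big|(Q-Q')[G(p(z+u))-G(p(z))]\big|&\lesssim|u|_\circ\|G\|\,d(Q,Q')&&\text{if }\deg G\le7.
\end{aligned}$$

If $\mathrm{osc}(u)>1$, the second line follows from the first. Otherwise take $\min_yu_y=0$ and integrate along $z+tu$. The derivative of a degree-$m$ monomial $p^\gamma$ is $p^\gamma(\langle\gamma,u\rangle-m\langle u,p\rangle)$, and the first line applies to both terms.

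**(E4) Linear factors.** Let $\ell\neq0$ and $\ell_1,\dots,\ell_m$ be linear forms with $m\le4$, and let $G$ have degree $m-1$. Then

$$\|\ell G-\ell_1\cdots\ell_m\|\gtrsim\prod_j\mathrm{dist}(\ell_j,\mathbb R\ell).$$

To see this, compose with the orthogonal projection onto $\ker\ell$ and apply (E2). The composition increases norms by at most $K^{O(1)}$.

If $\ell=\langle\pi,x\rangle$ and $\ell_j=\langle g,x\rangle$ with $g>0$ and $\max_yg_y\ge\kappa$, then

$$\mathrm{dist}(\ell_j,\mathbb R\ell)\ge\frac\kappa2\Big(\max_y\frac{g_y}{\pi_y}-\min_y\frac{g_y}{\pi_y}\Big)\gtrsim|\log g-\log\pi|_\circ .$$

A *comparison* is a triple $(\pi,\pi',v)$. Its *error* is $\eta=d(P_\pi,T_vP_{\pi'})$, and its *length* is $D=\|\pi-\pi'\|_1+|v|_\circ$. By translation invariance, any two shifts define a comparison with error $d(Q_\theta,Q_{\theta'})$ and length $D(\theta,\theta')$. The reversed comparison $(\pi',\pi,-v)$ has the same error and length.

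### A.2 Lemma 1 (One comparison)

**Lemma 1.** *For a comparison $(\pi,\pi',v)$, put $s=\log\pi'-\log\pi$. Then $D\lesssim\eta+|t|_\circ$ for each $t\in\{s,\ v,\ s-v,\ s-2v\}$.*

**Case $t=s$.** Let $j$ and $k$ index a largest and a smallest entry of $v$. Then

$$p_j(z+v)\ge\frac{p_j(z)}{1-p_k(z)(1-e^{-\mathrm{osc}(v)})}\ge p_j(z)+\tfrac12p_j(z)p_k(z)|v|_\circ .$$

Also $P_{\pi'}[p_jp_k]\ge\kappa P[(p_j^2p_k^2)^2]\ge\kappa\sigma$. By (E3),

$$|v|_\circ\lesssim d(P_{\pi'},T_vP_{\pi'})\le\eta+\|\pi-\pi'\|_1 .$$

With (E1), this proves the case. In the other cases it now suffices to bound $\|\pi-\pi'\|_1$.

**Case $t=v$.** Let $f=\langle\pi-\pi',p\rangle$. By (E2),

$$\|\pi-\pi'\|_1^2\lesssim KP[f^2]=(P_\pi-P_{\pi'})[f].$$

Insert $T_vP_{\pi'}$ between the two measures. By (E3) and (E1), the right side is $\lesssim\|\pi-\pi'\|_1(\eta+|v|_\circ)$.

**Case $t=s-v$.** Apply (5) to $(\pi,0)$ and $(\pi',v)$ and subtract. This gives $\|\pi-\pi'\|_1\le K\eta+2|s-v|_\circ$.

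**Case $t=s-2v$.** Let $h=\sqrt{\pi'/\pi}$ and $g=1/h-\mathbf 1$ coordinatewise. Put $J=\sum_y\sqrt{\pi_y\pi'_y}\le1$ and $\bar p=p(z+\log\pi)$. By Jensen's inequality and (5),

$$P_\pi\big[\langle g,p(z+\log\pi+s/2)\rangle\big]=P_\pi\big[1/\langle h,\bar p\rangle\big]-1\ge1/J-1\ge0 .$$

Again by (5),

$$(T_vP_{\pi'})\big[\langle g,p(z+\log\pi+s-v)\rangle\big]=\langle g,\pi'\rangle=J-1 .$$

Subtracting gives $1-J\le\|g\|_\infty(K\eta+2|s-2v|_\circ)$. Finally, $1-J\ge\|\pi-\pi'\|_1^2/8$ by Cauchy–Schwarz, and $\|g\|_\infty\le\|\pi-\pi'\|_1/\kappa$. □

### A.3 Lemma 2 (Commuting translations)

**Lemma 2.** *Let $(\pi,\pi',v)$ and $(\rho,\rho',u)$ be comparisons with errors $\eta,\eta'$ and lengths $D,D'$. Put $s=\log\pi'-\log\pi$. Then*

$$|u|_\circ\,|s-v|_\circ\,|\log\rho-\log\pi|_\circ\,|\log\rho'-u-v-\log\pi|_\circ\lesssim\eta D'+\eta'D. \tag{6}$$

*If $\rho'=\pi'$, the last factor on the left can be omitted.*

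**Step 1. An identity.** Regard functions of $z$ as functions of $x=e^z$ that are homogeneous of degree zero. For $h$ homogeneous of degree one, set $\nu[h]=KP[h(p)]$. For a positive diagonal matrix $R$, set $\nu_R[h]=\nu[h(R^{-1}x)]$.

Let $R,S,W$ be diagonal matrices proportional to $e^{-v},e^{-u},e^{-u-v}$, each with largest entry one. Then $P_\pi=\langle\pi,x\rangle\nu$ and $T_vP_{\pi'}=\langle\pi',Rx\rangle\nu_R$, and similarly for the other translates. Define

$$\begin{aligned}
A_0&=\langle\pi,x\rangle,&A_1&=\langle\pi',Rx\rangle,&A_2&=\langle\pi,Sx\rangle,&A_3&=\langle\pi',Wx\rangle,\\
B_0&=\langle\rho,x\rangle,&B_1&=\langle\rho',Sx\rangle,&B_2&=\langle\rho,Rx\rangle,&B_3&=\langle\rho',Wx\rangle.
\end{aligned}$$

The signed measures $E=P_\pi-T_vP_{\pi'}$ and $E'=P_\rho-T_uP_{\rho'}$ satisfy

$$\begin{aligned}
E&=A_0\nu-A_1\nu_R,& T_uE&=A_2\nu_S-A_3\nu_W,\\
E'&=B_0\nu-B_1\nu_S,& T_vE'&=B_2\nu_R-B_3\nu_W .
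\end{aligned}$$

Let $F=A_0A_3B_1B_2-A_1A_2B_0B_3$. Substituting the four relations, the terms in $\nu_R,\nu_S,\nu_W$ cancel in

$$F\nu=B_1\big(A_3B_2\,E-A_1B_3\,T_uE\big)-A_1\big(A_2B_3\,E'-A_3B_1\,T_vE'\big). \tag{7}$$

**Step 2. The quartic is small.** Apply (7) to $F(x)/\langle\mathbf 1,x\rangle^7$. The left side is $KP[F(p)^2]\gtrsim\|F\|^2$. The first term on the right is

$$E\big[G(p(z))-G'(p(z+u))\big],\qquad G=FB_1A_3B_2,\quad G'=FB_1A_1B_3 .$$

The entries of $W-R$ are at most $|u|_\circ$ in absolute value. Hence $\|A_3-A_1\|$ and $\|B_2-B_3\|$ are $\lesssim D'$, and $\|G-G'\|\lesssim D'\|F\|$. Both forms have degree seven, so (E3) bounds this term by $\lesssim\eta D'\|F\|$. Exchanging the two comparisons bounds the second term by $\lesssim\eta'D\|F\|$. Therefore

$$\|F\|\lesssim\eta D'+\eta'D .$$

**Step 3. Comparing factors.** Apply (E4) with $\ell=A_0$ and the factors $A_2,A_1,B_0,B_3$. This gives (6).

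If $\rho'=\pi'$, then $A_3=B_3$ and $F=A_3F_3$, where $F_3=A_0B_1B_2-A_1A_2B_0$. Since $\|A_3\|\ge\kappa$, (E2) gives $\|F_3\|\lesssim\|F\|$. Apply (E4) to $F_3$. □

### A.4 Theorems 1 and 2 (Identification and stability)

**Lemma 3.** *In the setting of Lemma 2, suppose $0<D'\le2D$, $\eta\le\lambda D$ and $\eta'\le\lambda D'$ for some $\lambda\ge0$. Then $r=\min\{\|\rho-\pi\|_1,\|\rho-\pi'\|_1\}$ satisfies $r^2\lesssim\lambda$.*

**Proof.** Since $r\le2$, we may assume that $\lambda$ is below a sufficiently high power of $\kappa\sigma$. The error terms in Lemma 1 can then be absorbed, which gives

$$|u|_\circ\gtrsim D',\qquad|s-v|_\circ\gtrsim D,\qquad|s-2v|_\circ\gtrsim D .$$

Put $t_+=\log\rho'-u-v-\log\pi$ and $t_-=\log\rho'-u+v-\log\pi'$. Dividing (6) by $DD'$ gives $r|t_+|_\circ\lesssim\lambda$. Reversing the first comparison gives $r|t_-|_\circ\lesssim\lambda$. Since $t_+-t_-=s-2v$, it follows that $rD\lesssim\lambda$.

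Finally, $\log\rho-\log\pi=t_++(\log\rho-\log\rho')+u+v$, so $r\lesssim|t_+|_\circ+D$. Multiply by $r$. □

**Proof of Theorem 2(a).** Call a comparison *bad* if $D>0$ and $\eta\le\lambda D$. If there is none, any two priors will do. Otherwise choose a bad comparison whose length is at least half the supremum of the bad lengths, and let $\pi_r^\pm$ be its priors.

By Lemma 3, the first prior of every bad comparison lies within $C_1\sqrt\lambda$ of $\pi_r^+$ or $\pi_r^-$, with $C_1\lesssim1$. Take $\lambda=(r/2C_1)^2$. A prior at distance at least $r$ from both then starts no bad comparison, which proves (2). □

**Proof of Theorem 2(b).** Write $\theta_i=(\pi^i,v^i)$ and $D_{ij}=D(\theta_i,\theta_j)$, with extremes $D_{\min}$ and $D_{\max}\le3$. If $D_{\min}\lesssim\eta$, the claim is immediate. Otherwise the error terms in Lemma 1 can be absorbed for all three pairs.

Apply the last statement of Lemma 2 to $(\pi^1,\pi^0,v^0-v^1)$ and $(\pi^2,\pi^0,v^0-v^2)$. By Lemma 1, its three factors are $\gtrsim D_{02}$, $D_{01}$ and $D_{12}$ respectively. Hence

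$$D_{01}D_{02}D_{12}\lesssim\eta D_{\max}.$$

By the triangle inequality, the middle distance is at least $D_{\max}/2$. This proves (3). □

**Proof of Theorem 1.** Take two comparisons with positive priors, zero error and positive length. Choose $\kappa$ below all their entries, and order them so that $D'\le D$. Apply Lemma 3 with $\lambda=0$ to the second comparison and to its reversal. This gives $\rho,\rho'\in\{\pi,\pi'\}$.

No probability law is invariant under a nonzero translation. Thus $\rho\ne\rho'$, and an ordered pair of priors determines the translation between its laws. This proves (1).

For the second statement, suppose that $AZ+v$ and $A'Z'+v'$ have the same law, with $Z\sim P_\pi$ and $Z'\sim P_{\pi'}$. Then $Z$ has the law of $BZ'+b$ for some $b$, where $B=A^{-1}A'$ is diagonalizable with positive eigenvalues.

Suppose $B^\top g=\lambda g$ with $g\neq0$ and $\lambda\ne1$. The affine function $h(z)=\langle g,z\rangle+\langle g,b\rangle/(\lambda-1)$ satisfies $h(Bz+b)=\lambda h(z)$. Hence

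$$P_\pi[|h|^k]=\lambda^kP_{\pi'}[|h|^k]\qquad\text{for all }k .$$

These moments are finite, and they are positive because $P$ has a density. Their ratio lies in $[\kappa,1/\kappa]$, which is impossible for large $k$. Thus $B=I$ and $A=A'$. Applying $A^{-1}$ reduces the problem to (1). □

### A.5 Theorem 3 (Coverage and size)

Work on the event (4). There $d(\hat Q_\theta,Q_\theta)\le\epsilon$ for all $\theta$. Hence $\theta_q\in\hat\Theta$, and every $\theta\in\hat\Theta$ has $d(Q_\theta,Q)\le4\epsilon$.

**Coverage.** A union of two halfspaces is the complement of a member of $\mathcal A$. Uniformly over $\Phi$ and $\theta$, empirical coverage is therefore accurate to $\epsilon$ and empirical size to $K\epsilon$. This proves (a) without (H1) or (H2).

**Recovery.** Under the condition in (b), inequality (2) places $\hat\Theta$ in a ball around $\theta_q$ of radius $\varrho\lesssim\epsilon/r^2$.

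In general, (3) shows that two of any three points of $\hat\Theta$ lie within some $\varrho\lesssim\sqrt\epsilon$. Apply this to $\theta_q,\hat\theta_1,\hat\theta_2$. If the close pair is $\hat\theta_1,\hat\theta_2$, then $D(\hat\theta_1,\theta_q)\le2\varrho$ by the choice of $\hat\theta_2$. This proves the recovery bound in (c). The same property shows that $\hat\Theta$ is covered by two balls of radius $\varrho$, centered at $\theta_q$ and at a point of $\hat\Theta$.

**Size.** Suppose each $\phi_y$ is a mixture of halfspace indicators. By (H1),

$$\mathrm{cov}_\theta(\phi)=\sum_yQ_\theta\big[\phi_y(z)\,p_y(z+\log\pi-v)\big].$$

Each integrand is a mixture of indicators from $\mathcal A$. With (E1), this gives

$$|\mathrm{cov}_\theta(\phi)-\mathrm{cov}_{\theta'}(\phi)|\le C_2\big(\epsilon+D(\theta,\theta')\big)\qquad\text{for }\theta,\theta'\in\hat\Theta, \tag{8}$$

where $C_2\lesssim1$. Put $t=(C_2+2)(\epsilon+\varrho)$. If $t>\alpha$, the size bounds are trivial because every rule has size at most $K$.

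Otherwise, consider a center $\theta=(\pi,v)$ of one of the balls. An oracle rule for $\theta$ thresholds the posterior and randomizes at ties (Sadinle et al., 2019), so its coordinates are mixtures of halfspace indicators. Mix it with the rule that returns all labels, giving the latter weight $t/\alpha$. The result has coverage at least $1-\alpha+t$ under $\theta$. Its size under $Q$ is at most $S(\pi)+Kt/\alpha+4K\epsilon$. By (8), it meets the empirical coverage constraint at every point of $\hat\Theta$ in the ball.

With one ball, this rule is feasible. With two, combine the two rules as $\phi_y=1-(1-\phi_y^1)(1-\phi_y^2)$. This rule lies in $\Phi$, is feasible, and has size at most the sum of the two sizes. The size of $\hat\phi$ exceeds that of any feasible rule by at most $(2K+1)\epsilon$. Both size bounds follow. □

### A.6 Theorem 4 (Polynomial-time recovery)

In this section $\lesssim$ also hides powers of $H$.

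**The program.** Choose representatives with $z_K=v_K=0$, and put $x=e^z$ and $w=e^{-v}$. Class $y$ has the variable $\xi_y=(\pi_y,w_y)\in[\kappa,1]\times[1/H,H]$, with $w_K=1$. Restrict each variable to a grid of mesh at most $1/n$. For each monomial $x^\gamma$ of degree five, define

$$g_\gamma(\xi)=w^\gamma Q[x^\gamma]-\sum_y\pi_yP_y[x^\gamma].$$

Lower degrees are included because $x_K=1$. These residuals vanish at the true shift. Let $\hat g_\gamma$ use empirical moments, and let $\xi^*$ be the grid point nearest the true shift.

Put $\eta=(KH)^{c_1}/\sqrt{n\delta}$ for a large absolute constant $c_1$. By (H4), Chebyshev's inequality and a union bound, the following hold for all $\gamma$ with probability at least $1-\delta$:

- the sup norms of the $K+1$ terms of $\hat g_\gamma-g_\gamma$ sum to at most $\eta$;
- $|\hat g_\gamma(\xi^*)|\le\eta$.

Fix a large absolute constant $m$. Consider linear functionals $L$ on the span of the functions of at most $m$ class variables. Call $L$ *feasible* if $L[1]=1$, if $L$ is nonnegative on nonnegative functions of at most $m$ classes, and if

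$$|L[h\hat g_\gamma]|\le\eta L[h]$$

for every $\gamma$ and every nonnegative $h$ depending on at most $m-5$ classes. It suffices to impose these conditions on indicators, so this is a linear program of size $(KnH)^{O(m)}$. Evaluation at $\xi^*$ is feasible.

Call a grid value $t$ *admissible* for class $y$ if some feasible $L$ has $L[\mathbf 1\{\xi_y=t\}]=1$. The algorithm tests every pair $(y,t)$.

- If each class has its admissible values within $\ell_1$ distance $\sqrt\eta$ of each other, return one admissible value per class. The result is within $K\sqrt\eta$ of $\xi^*$.
- Otherwise, take $L_1,L_2$ witnessing two values of one class that are farther apart, and return $L_1[\xi]$ and $L_2[\xi]$.

We analyze the second case.

**Step 1. Local inequalities.** Let $L_0$ be evaluation at $\xi^*$, and let $\mathbb L=L_0\otimes L_1\otimes L_2$ act on three copies $\xi^0,\xi^1,\xi^2$. Call a function *local* if it depends on an absolutely bounded number of classes. A nonnegative local function is a nonnegative combination of products of indicators. Thus $\mathbb L$ is nonnegative on it, and

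$$|\mathbb L[h\,g_\gamma(\xi^i)]|\lesssim\eta\,\mathbb L[|h|]\qquad\text{for local }h .$$

We may again take $b_0=0$. Indeed, $P[p(z+b_0)]=\mathbf 1/K$ and (H4) give $e^{\mathrm{osc}(b_0)}\le KH$, so this translation rescales residuals and moments by polynomial factors.

Write $f\preceq f'$ if $\mathbb L[hf]\lesssim\mathbb L[hf']$ for all nonnegative local $h$. We use three rules.

1. Pointwise inequalities between local functions hold for $\preceq$ and can be summed.
2. An inequality can be multiplied by a sum of nonnegative local functions.
3. If $f=\sum_kf_k+\sum_kh_k\,g_{\gamma_k}(\xi^{i_k})$ with $f,f_k,h_k$ local, then $|f|\preceq\sum_k|f_k|+\eta\sum_k|h_k|$.

For the third rule, multiply the identity by $h\,\mathrm{sign}f$. The argument below nests these rules a bounded number of times, so a constant $m$ suffices.

Put $\Delta_{ij}=\|\xi^i-\xi^j\|_1$ and $\Delta=\Delta_{01}+\Delta_{02}+\Delta_{12}$. For positive vectors, let $\mathrm{pd}(a,a')=\sum_y|a_y/a_K-a'_y/a'_K|$.

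**Step 2. Two copies.** We show that

$$\Delta_{ij}\preceq\eta+\mathrm{pd}(a^i,a^j)\qquad\text{for each }a\in\{w,\ \pi,\ \pi w\}, \tag{9}$$

where $\pi w$ is the coordinatewise product. Denote the two copies by $(\pi,w)$ and $(\pi',w')$. The degree-one residuals are

$$g_y=w_yQ[x_y]-(\Sigma\pi)_y,\qquad \Sigma_{yk}=P_K[x_yx_k].$$

Here $Q[x_y]\asymp1$. The matrix $\Sigma$ is symmetric with positive entries, $\Sigma_{yy}\ge1$, and $\|\Sigma\|,\|\Sigma^{-1}\|\lesssim1$ by (H4) and (E2). Rule 3 therefore bounds each of $\|\pi-\pi'\|_1$ and $\|w-w'\|_1$ by the other plus $\eta$. This gives (9) for $w$.

Since $g_K=1-\sum_y\pi_y$, every scalar $t$ satisfies

$$1-t=\sum_y(\pi_y-t\pi'_y)+g_K-tg'_K .$$

For local $t$ with $0<t\lesssim1$, it follows that

$$\|\pi-\pi'\|_1\preceq\eta+\|\pi-t\pi'\|_1. \tag{10}$$

Taking $t=\pi_K/\pi'_K$ gives (9) for $\pi$.

With this $t$, let $\rho=\sqrt t\,\pi'$ and $e_y=\mathrm{sign}(\pi_y-\rho_y)$. Then

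$$\frac12\sum_{y,k}\Sigma_{yk}(e_y+e_k)(\pi_y\pi_k-\rho_y\rho_k)=\sum_ye_y\Big(Q[x_y](\pi_yw_y-t\pi'_yw'_y)-\pi_yg_y+t\pi'_yg'_y\Big).$$

Every term on the left is local and nonnegative, and the diagonal terms are at least $\kappa|\pi_y-\rho_y|$. Hence $\|\pi-\rho\|_1\preceq\eta+\mathrm{pd}(\pi w,\pi'w')$. Applying (10) with $\sqrt t$ completes the proof of (9).

**Step 3. Three copies.** Use the two comparisons from the proof of Theorem 2(b), now scaling $R=w^0/w^1$ and $S=w^0/w^2$. Identity (7) holds for any such scaling and does not require priors to sum to one. Cancelling $A_3=B_3$ gives

$$F_3\nu=B_1(B_2E-A_1T_uE)-A_1(A_2E'-B_1T_vE').$$

Moreover,

$$E[x^\gamma]=R^{-\gamma}g_\gamma(\xi^0)-g_\gamma(\xi^1),\qquad (T_uE)[x^\gamma]=S^{-\gamma}E[x^\gamma],$$

and symmetrically for $E'$.

Test the identity against $x^{\gamma'}/x_K^5$, where $x^{\gamma'}$ is a cubic monomial. The left side is $P_K[F_3x^{\gamma'}]$. On the right, the coefficient of $E[x^\gamma]$ is

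$$\mathrm{coef}_\gamma(x^{\gamma'}B_1B_2)-S^{-\gamma}\,\mathrm{coef}_\gamma(x^{\gamma'}B_1A_1).$$

This coefficient depends only on the classes occurring in $\gamma$. It has Lipschitz constant $\lesssim1$, and it vanishes when the three copies agree on those classes. Its absolute value is therefore $\preceq\Delta$. The same holds for the coefficient of $E'[x^\gamma]$.

For a cubic form $G$, we have $P_K[G(x)^2]\ge P[G(p)^2]\gtrsim\|G\|^2$. Invert this Gram matrix and apply Rule 3. The absolute values of the coefficients of $F_3$ then have sum $\preceq\eta\Delta$.

Now fix three classes, and set all other variables except $x_K$ to zero in $F_3$. The bound (E4) for this restriction is a pointwise inequality between local functions. Summing it over the choices of three classes gives

$$\mathrm{pd}(w^0,w^2)\;\mathrm{pd}(\pi^0w^0,\pi^1w^1)\;\mathrm{pd}(\pi^1,\pi^2)\preceq\eta\Delta .$$

Apply (9) to one factor of $\Delta_{02}\Delta_{01}\Delta_{12}$ at a time. Each extra term is $\eta$ times two factors that are $\preceq\Delta$, and $\Delta\preceq1$. Thus

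$$\mathbb L[\Delta_{01}\Delta_{02}\Delta_{12}]\lesssim\eta\,\mathbb L[\Delta]. \tag{11}$$

**Step 4. Rounding.** Let $d_i=L_i[\|\xi-\xi^*\|_1]$ for $i=1,2$. Keep only the class on which $L_1$ and $L_2$ are fixed in $\Delta_{12}$. Since copy zero is deterministic, the left side of (11) is at least $\sqrt\eta\,d_1d_2$. The triangle inequality gives $\mathbb L[\Delta]\le2(d_1+d_2)$. Hence $\min\{d_1,d_2\}\lesssim\sqrt\eta$.

Finally, $\|L_i[\xi]-\xi^*\|_1\le d_i$. Converting back by $v=-\log w$ costs a factor at most $2H$, and the grid error is $\lesssim 1/n$. □

### A.7 Theorem 5 (Sharpness)

**Part (a).** The construction uses a recursion of the type satisfied by Ramanujan's $q$-beta integrand (Askey, 1980). Fix $a\in(0,1)$ and $t>2$, and let

$$I_k=\big[(k-\tfrac12)t-1,\ (k-\tfrac12)t+1\big],\qquad k\in\mathbb Z .$$

Set $f=1$ on $I_0$ and $f=0$ outside these intervals. Extend $f$ to the other intervals by

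$$f(s-t)=f(s)\,\frac{a+e^s}{1+ae^s}.$$

The ratio is bounded above by a constant below one on the intervals with $k\le0$. It is bounded below by a constant above one on those with $k\ge1$. Hence $f$ is integrable. As $t\to\infty$, its values on $I_k$ tend to $a^{|k|}$, with geometric domination. Put $h=f/(1+ae^s)$, so that

$$f(s)=(1+ae^s)h(s),\qquad f(s-t)=(a+e^s)h(s). \tag{12}$$

Use the coordinates $s=z_1-\log\sum_{y\ge2}e^{z_y}$ and $\zeta=(z_2,\dots,z_K)$ modulo constants. Let $\mu$ be a centered isotropic Gaussian law for $\zeta$, which is trivial if $K=2$. Define

$$P_1\propto e^sh(s)\,ds\,\mu(d\zeta),\qquad P_y\propto h(s)\,p_y(\zeta)\,ds\,\mu(d\zeta)\quad(y\ge2).$$

Since $p(z)\propto(e^s,p(\zeta))$, (H1) holds. The laws have densities, so (H2) holds. By (12), the normalized measures $f(s)\,ds\,\mu$ and $f(s-t)\,ds\,\mu$ equal $P_\pi$ and $P_{\pi'}$ for positive priors $\pi,\pi'$. Thus $Q_{(\pi,0)}=Q_{(\pi',-te_1)}$. Moreover, $\pi_1\to a/(1+a)$ as $t\to\infty$, and $1-\pi'_1=a(1-\pi_1)$.

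Let $q$ and $q'$ be the posteriors under the two shifts. Since $q_y+q'_y\le1+\min\{q_y,q'_y\}$, a rule that covers under both satisfies, for large $t$,

$$2(1-\alpha)\le\mathrm{size}(\phi)+\sum_y\min\{\pi_y,\pi'_y\}\le\mathrm{size}(\phi)+2a .$$

Now predict class 1 when $s>0$, and otherwise predict the largest coordinate of $\zeta$. The accuracy tends to one in every class as $t$ and the variance of $\mu$ grow. Returning this label with a suitable probability shows that $S_{\max}\le1-\alpha+o(1)$. Taking $a$ small completes the proof.

**The Dirichlet model.** Write $p=X/\sum_yX_y$ with independent $\mathrm{Gamma}(\beta)$ variables $X_y$. The sum is independent of $p$. Expand a quartic form $G(X)$ in products of monic Laguerre polynomials. These products are orthogonal with squared norms at least one, and the top-degree coefficients are those of $G$. Hence

$$P[G(p)^2]=\frac{\mathbb E\,G(X)^2}{\mathbb E(\sum_yX_y)^8}\ge\frac{\|G\|^2}{(K\beta+7)^8}.$$

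For $\beta\ge11$, we also have $P[e^{10\,\mathrm{osc}(z)}]\le\sum_{j,k}\mathbb E(X_j/X_k)^{10}=O_\beta(K^2)$.

**Part (b).** The logit density of $P$ is proportional to $\prod_yp_y^\beta$. Let

$$v=\tau(e_1-e_2),\qquad\pi=\mathbf 1/K-\beta v,\qquad\theta_\tau=(\pi,v).$$

For small $|\tau|$, this shift lies in $\Theta_\kappa$, and

$$\frac{dQ_{\theta_\tau}}{dP}(z)=\big(1-K\beta\langle v,p(z-v)\rangle\big)\,\langle e^{-v},p(z)\rangle^{-K\beta}.$$

This ratio is smooth in $(\tau,p)$ on a compact set, and its $\tau$-derivative vanishes at zero. It therefore equals $1+\tau^2\psi(p)+O(|\tau|^3)$ uniformly, with $\psi$ bounded. In particular, $\chi^2(Q_{\theta_\tau}\|P)=O(\tau^4)$.

Take $\tau_i=ic'M^{-1/4}$ for $i=1,\dots,4L$. For small $c'$, each $M$-sample law is within total variation $1/4$ of $P^{\otimes M}$. The shifts are $2c'M^{-1/4}$-separated, so each candidate is at distance less than $c'M^{-1/4}$ from at most one of them. Under $P^{\otimes M}$, some $\theta_{\tau_i}$ is therefore approximated this well with probability at most $1/4$. Under its own law, that probability is at most $1/2$.

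The expansion also gives $d(Q_{\theta_\tau},Q_{\theta_{-\tau}})=O(\tau^3)$, while $D(\theta_\tau,\theta_{-\tau})\ge4\tau$ for small $\tau>0$. The priors for $\tau=r,2r,3r$ are $2r$-separated. One of them is thus at distance at least $r$ from any two given priors. For that value of $\tau$, the ratio $D/d$ is at least a constant times $r^{-2}$.

**Part (c).** Let $\mu$ be any logit law with a density, and put $\mu_k=T_{ke_1}\mu$. Take

$$P_1\propto\sum_{k\le1}2^k\mu_k,\qquad P_y=\mu_y\quad(1<y<K),\qquad P_K\propto\sum_{k\ge K}2^{-k}\mu_k .$$

For each $j=1,\dots,K$, the law $\frac13\sum_{k\in\mathbb Z}2^{-|k-j|}\mu_k$ is a mixture of the $P_y$ with positive weights. These $K$ laws are distinct translates of one another, so their priors are distinct. □
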